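# Alliances of Many Players in General Lotto Games: Exact Criteria and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can agents with a common enemy rearrange their assets so that all of them gain? For two Players in the Coalitional General Lotto game, Shah and Marden showed that budget transfers and contest transfers succeed in different subsets of games, and that joint transfers succeed outside a set of measure zero. We give exact answers for any number of Players, requiring gains to hold against every best response of the Adversary. A mutually beneficial joint transfer exists if and only if the Players' valuation-to-budget ratios are not all equal. Budget transfers also obey an explicit criterion in every game. Contest transfers obey one when the Players' total budget is at most $4\sqrt2-5\approx0.657$ times the Adversary's. This constant is sharp: under any larger bound, deciding existence is NP-complete when the number of Players is part of the input. Finally, all three mechanisms reach the same maximum collective payoff, and joint transfers can deliver any division of it to arbitrary accuracy.

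**Index Terms:** game theory, coalition formation, General Lotto, computational complexity

## I. Introduction

Allies who fight one opponent on separate fronts can help each other by moving resources between the fronts or by reassigning the prizes at stake. If they cannot share their winnings afterwards, such an agreement must leave each of them better off on their own front. Whether this is possible depends on how the opponent reacts.

The *Coalitional General Lotto game* models this situation. It originates with Kovenock and Roberson [1], who determined when a *budget transfer* benefits both of two Players. Shah and Marden [2], [3] added *contest transfers*, which move valuation, and *joint transfers*, which move both. Theorem 1 of [3] states that the sets of games admitting mutually beneficial budget and contest transfers overlap without either containing the other, and that mutually beneficial joint transfers exist in almost every game. The last statement rests on a gradient argument from [2], which is inconclusive on several hypersurfaces. Theorem 2 of [3] states that the three mechanisms give the same maximum collective payoff.

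These results concern two Players, as do the extensions to lossy transfers [4] and uncertain budgets [5]. Larger systems are proposed as future work in [3] and [5]. Díaz-García, Bullo, and Marden [6] treat networks, but with Tullock payoffs and a budget transfer that needs to benefit only one pair of agents.

We consider $N\ge2$ Players facing one Adversary and ask two questions.

**Q1:** In exactly which games can each mechanism benefit every Player?

**Q2:** How much collective payoff must be sacrificed so that every Player gains?

A Player's *share* is the fraction of their valuation that they win without transfers, and $B$ denotes the Players' total budget divided by the Adversary's. Gains must hold against every best response of the Adversary. Our answers are as follows.

**A1:** By **Theorem 1**, joint transfers fail only when all valuation-to-budget ratios are equal. When the ratios are distinct, budget transfers succeed exactly when every share is below $1$ and some share is below $\min\{1/2,B/4\}$; a correction term covers tied ratios. When $B\le4\sqrt2-5$, contest transfers succeed exactly when some share exceeds $1/2$ or exceeds twice the valuation-weighted average share. Under any larger bound on $B$, with $N$ unrestricted, the question for contest transfers is NP-complete.

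**A2:** By **Theorem 2**, whenever the collective payoff can be raised, joint transfers can benefit everyone at an arbitrarily small sacrifice. If $B\le1$, no sacrifice is needed.

The results on joint transfers strengthen those of [2], [3] already for two Players.

## II. Model

### A. General Lotto Game

A Player with budget $X>0$ and an Adversary with budget $a\ge0$ simultaneously place resources on contests of total valuation $\phi$. They may randomize, and their budgets constrain only their expected spending. Each contest goes to the larger allocation, with ties going to the Player. The equilibrium payoff of the Player is $\phi P(a/X)$, where

$$
P(t)=\begin{cases}1-t/2, & 0\le t\le1,\\ 1/(2t), & t\ge1,\end{cases}
$$

and the Adversary receives the rest of $\phi$ (see [7] and [3, Corollary 1]).

### B. Coalitional General Lotto Game

We use the stages of [3], with $N\ge2$ Players.

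**Stage 0 (Initialization):** Player $i$ has valuation $\phi_i$ and budget $X_i$, and the Adversary has budget $1$. A game is a point $G=(\phi,X)\in\mathbf G=\mathbb R_{>0}^{2N}$. We write

$$
\Phi=\sum_i\phi_i,\qquad B=\sum_iX_i,\qquad r_i=\phi_i/X_i,
$$

and call $G$ *balanced* if $r_1=\dots=r_N$.

**Stage 1 (Alliance Formation):** The Players publicly perform a transfer.

**Definition 1** (Types of transfers). A *joint transfer* is a pair $\tau,\nu\in\mathbb R^N$, each with coordinate sum zero, such that $\overline X=X-\tau$ and $\overline\phi=\phi-\nu$ are positive. It induces the game $\overline G=(\overline\phi,\overline X)$. It is a *budget transfer* if $\nu=0$ and a *contest transfer* if $\tau=0$.

**Stage 2 (Adversary Optimization):** The Adversary chooses a *best response*, that is, a vector $a\ge0$ with $\sum_ia_i\le1$ that minimizes

$$
\sum_i\overline\phi_i\,P(a_i/\overline X_i). \tag{1}
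$$

The minimum value is the *collective payoff* $W(\overline G)$.

**Stage 3 (Budget Allocation):** The $N$ Lotto games are played, and Player $i$ receives $\overline\phi_iP(a_i/\overline X_i)$.

The best response need not be unique. We let $U_i(\overline G)$ be Player $i$'s smallest payoff over all best responses in $\overline G$. For the game without transfers, we fix an arbitrary best response $a$, called *nominal*, and set

$$
t_i=\frac{a_i}{X_i},\qquad p_i=P(t_i),\qquad u_i=\phi_ip_i,\qquad p_{\rm avg}=\frac1\Phi\sum_iu_i .
$$

The largest and smallest of the shares $p_i$ are $p_{\max}$ and $p_{\min}$. Our results hold for every choice of nominal response. For $N=2$, these conventions matter only in balanced games with $B>1$, where [3] leaves the Adversary's choice unspecified.

## III. Results

### A. Mutually Beneficial Alliances

**Definition 2** (Mutually beneficial transfers). A transfer is *mutually beneficial* if $U_i(\overline G)>u_i$ for every $i$.

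Let $\mathbf G^\tau$, $\mathbf G^\nu$, and $\mathbf G^{\tau,\nu}$ be the sets of games admitting a mutually beneficial budget, contest, and joint transfer, respectively. Put

$$
q=\min\{1/2,\;B/4\},\qquad B^*=4\sqrt2-5 .
$$

Let $\Lambda$ be the sum of the losses $\phi_i-u_i$ of the Players with $p_i\ge1/2$, with one largest term omitted. Thus $\Lambda=0$ if there is at most one such Player.

**Theorem 1** (Characterization of $\mathbf G^\tau$, $\mathbf G^\nu$, and $\mathbf G^{\tau,\nu}$).

a) *For every $N\ge2$, $G\in\mathbf G^{\tau,\nu}$ if and only if $G$ is not balanced.*

b) *For every $N\ge2$, $G\in\mathbf G^\tau$ if and only if $p_{\max}<1$ and*

$$
\sum_{i:\,p_i<q}\phi_i\,(q-p_i)(B-2p_i-2q)>B\Lambda . \tag{2}
$$

*If $N=2$ or the ratios $r_i$ are pairwise distinct, the criterion reduces to $p_{\max}<1$ and $p_{\min}<q$.*

c) *For every $N\ge2$, a game with $B\le B^*$ lies in $\mathbf G^\nu$ if and only if*

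$$
p_{\max}>\min\{1/2,\;2p_{\rm avg}\}. \tag{3}
$$

d) *Fix any $c>B^*$. Given $N$, a rational game with $B\le c$, and a rational nominal response, deciding whether $G\in\mathbf G^\nu$ is NP-complete. This remains true for games that satisfy (3) and have a unique best response. In particular, c) is false with $c$ in place of $B^*$.*

e) *For every $N\ge2$, the sets $\mathbf G^\tau\cap\mathbf G^\nu$, $\mathbf G^\tau\setminus\mathbf G^\nu$, $\mathbf G^\nu\setminus\mathbf G^\tau$, and $\mathbf G^{\tau,\nu}\setminus(\mathbf G^\tau\cup\mathbf G^\nu)$ have nonempty interior.*

*Proof.* See Appendix B. ∎

Statements a) and e) give every assertion of [3, Theorem 1] for all $N$. We comment on each mechanism in turn.

*Joint transfers.* Of the hypersurfaces set aside in [2], only the balanced games are true exceptions. In those games the collective payoff is already maximal.

*Budget transfers.* For $N=2$, statement b) recovers the conditions of [1]. For example, if $r_1>r_2$ and $0<t_2\le1$, then $p_1=\frac12\sqrt{r_2/r_1}$, and $p_1<q$ reads $X_1+X_2>2\sqrt{r_2/r_1}$. In a larger alliance with distinct ratios, one sufficiently weak Player creates a gain for everyone, provided that the Adversary attacks every front.

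*Contest transfers.* Criterion (3) asks instead for one sufficiently strong Player. For $N=2$, $r_1\ge r_2$, and $p_{\max}\le1/2$, it becomes $\phi_1>\phi_2$ and $X_2>4\phi_1\phi_2X_1/(\phi_1-\phi_2)^2$, which appears in [3] as a sufficient condition. For arbitrary $B$, Lemma 3 characterizes $\mathbf G^\nu$ through $(N+2)2^{N-1}$ convex quadratic programs. The hardness above $B^*$ comes from choosing which Players to shield from the Adversary entirely.

### B. Collectively Beneficial Alliances

**Definition 3** (Collectively beneficial transfers). A transfer is *collectively beneficial* if $W(\overline G)>W(G)$.

**Theorem 2** (Dividing the collective optimum). *Let $N\ge2$, $G\in\mathbf G$, and $W^*=\Phi P(1/B)$.*

a) *For each of the three types of transfer, the maximum collective payoff is $W^*$. It is attained exactly when $\overline G$ is balanced.*

b) *For every $v\in\mathbb R^N_{>0}$ with $\sum_iv_i=W^*$ and every $\varepsilon>0$, some joint transfer satisfies $U_i(\overline G)>v_i-\varepsilon$ for all $i$. If $B\le1$, some joint transfer satisfies $U_i(\overline G)=v_i$ for all $i$.*

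*Proof.* See Appendix C. ∎

Statement a) extends [3, Theorem 2] to $N$ Players; the optimality of equal ratios for two Players goes back to [1]. Statement b) shows that joint transfers can stand in for side payments. The Players may agree on any division of the surplus $W^*-W(G)$ and then realize it, to any accuracy, on their own fronts.

## IV. Conclusion

With any number of Players facing one Adversary, joint transfers benefit everyone whenever the collective payoff can be raised at all. Budget transfers succeed on a smaller, explicitly described set. Contest transfers have an equally simple description up to total budget $4\sqrt2-5$, and their existence problem is NP-complete under any larger bound.

We have not addressed several Adversaries or defections by subgroups of Players. It is also open whether the problem in Theorem 1 d) is strongly NP-hard, since our reduction uses numbers of high precision.

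## Appendix

### A. Adversary's Best Response

Given an allocation $a$ with $t_i=a_i/X_i$, call Player $i$ *ignored* if $t_i=0$, *marginal* if $0<t_i<1$, and *outspent* if $t_i\ge1$. The first lemma is the $N$-Player form of the equalization of marginal payoffs in [1].

**Lemma 1.** *An allocation $a\ge0$ is a best response if and only if $\sum_ia_i=1$ and there is $\mu>0$ such that*

$$
r_i\le\mu\ \text{ if $i$ is ignored},\qquad r_i=\mu\ \text{ if $i$ is marginal},\qquad r_i=\mu t_i^2\ \text{ if $i$ is outspent}.
$$

*All best responses in a game have the same multiplier $\mu$.*

*Proof.* The function $P$ is convex, strictly decreasing, and continuously differentiable, with $-2P'(t)=\min\{1,t^{-2}\}$. The stated conditions are therefore the necessary and sufficient Karush–Kuhn–Tucker conditions for (1).

Suppose best responses $a,a'$ had multipliers $\mu<\mu'$. Whenever $a_i'>0$ we have $r_i\ge\mu'>\mu$, so $t_i=\sqrt{r_i/\mu}>\sqrt{r_i/\mu'}\ge t_i'$. This contradicts $\sum_i a_i=\sum_i a_i'$. ∎

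Two best responses can thus differ only at Players with $r_i=\mu$, and these Players always have $t_i\le1$. Call a best response *simple* if at most one Player is marginal. The next lemma shows that the Players can steer the Adversary toward any simple best response.

**Lemma 2.** *Fix a type of transfer and $v\in\mathbb R^N$. The following are equivalent.*

1. *Some transfer of this type satisfies $U_i(\overline G)>v_i$ for all $i$.*
2. *Some transfer of this type has a simple best response under which each Player $i$ receives more than $v_i$.*

*Proof.* By continuity of (1), a limit of best responses along a convergent sequence of games is a best response in the limit game. By compactness of the set of allocations, the inequalities in 1) therefore persist under small changes of $\overline G$. A small change within the given type makes the ratios pairwise distinct, and then the best response is simple. This gives 2).

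Conversely, let $a$ be a simple best response in $\overline G$ as in 2). Multiply the ratios of the outspent, marginal, and ignored Players by $1+\varepsilon$, $1$, and $1-\varepsilon$, respectively. Do so by changing budgets for a budget transfer, and valuations otherwise. Then restore the total by a common rescaling. The resulting game $\overline G^\varepsilon$ is induced by a transfer of the same type. It suffices to show that every limit point $a'$ of its best responses, as $\varepsilon\downarrow0$, equals $a$.

Suppose $a'\ne a$. Both are best responses in $\overline G$, so there are Players $i\ne j$ with equal ratios in $\overline G$ such that $t_i'<t_i\le1$ and $t_j<t_j'\le1$. Under $a$, Player $i$ is not ignored, Player $j$ is not outspent, and they are not both marginal. Hence $i$ has a strictly larger ratio than $j$ in $\overline G^\varepsilon$.

Along the sequence converging to $a'$, Player $j$ eventually receives a positive allocation. By Lemma 1, Player $i$ is then outspent. This gives $t_i'\ge1$, a contradiction. ∎

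### B. Proof of Theorem 1

For budget and contest transfers, we first prescribe the Adversary's response and then solve for the budgets or valuations that induce it.

#### 1) Budget transfers

For $p\in(0,1]$, define

$$
\alpha(p)=2\min\{p,1-p\},\qquad\beta(p)=\min\{4p^2,1\},\qquad h(p)=\beta(p)-B\alpha(p).
$$

The function $h$ is continuous, strictly decreasing on $(0,q]$, and strictly increasing on $[q,1]$. Moreover,

$$
\begin{aligned}
h(p)-h(q)&=2(q-p)(B-2p-2q) &&\text{for } p<q,\\
h(1)-h(p)&=2B(1-p) &&\text{for } p\ge1/2 .
\end{aligned}\tag{4}
$$

Suppose a best response $a'$ to a budget transfer has multiplier $\mu'$ and gives shares $p_i'$. Lemma 1 yields $\mu'a'_i=\phi_i\alpha(p_i')$ and $\mu'\overline X_i\ge\phi_i\beta(p_i')$, with equality if $p_i'<1$. Summing over $i$ gives

$$
H(p'):=\sum_i\phi_ih(p_i')\le0,\quad\text{with equality if all }p_i'<1. \tag{5}
$$

Conversely, suppose $p'\in(0,1]^N$ satisfies $H(p')=0$. Set

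$$
\mu'=\sum_i\phi_i\alpha(p_i')>0,\qquad\overline X_i=\frac{\phi_i\beta(p_i')}{\mu'},\qquad a'_i=\frac{\phi_i\alpha(p_i')}{\mu'} .
$$

Then $\sum_i\overline X_i=B$, and Lemma 1 shows that $a'$ is a best response with shares $p'$. By Lemma 2, we obtain the following two implications, where a vector $p'\in(0,1]^N$ is *admissible* if $p_i'>p_i$ for all $i$ and at most one coordinate lies in $(1/2,1)$.

- If $G\in\mathbf G^\tau$, some admissible $p'$ has $H(p')\le0$.
- If some admissible $p'$ has $H(p')=0$, then $G\in\mathbf G^\tau$.

In particular $p_{\max}<1$ is necessary. Assume it, so that $H(p)=0$ by (5). Let $K=\{i:p_i\ge1/2\}$, and let $\Gamma$ be the left side of (2).

*Necessity.* Let $p'$ be admissible with $H(p')\le0$. In $H(p')-H(p)$, the Players with $p_i<q$ contribute at least $-2\Gamma$ in total, and every other Player contributes a strictly positive amount.

If $K$ is empty, it follows that some $p_i<q$, so $\Gamma>0=B\Lambda$. Otherwise, there is $k\in K$ such that $p_i'=1$ on $K\setminus\{k\}$. By (4), these Players contribute at least $2B\Lambda$. Including Player $k$ gives $0\ge H(p')>2B\Lambda-2\Gamma$, which is (2).

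*Sufficiency.* Assume (2). If $K$ is nonempty, let $k\in K$ have the largest loss. Put $p_i'=q$ if $p_i<q$, put $p_i'=1$ on $K\setminus\{k\}$, and put $p_i'=p_i+\varepsilon$ otherwise. As $\varepsilon\downarrow0$, $H(p')$ tends to $2B\Lambda-2\Gamma<0$. So $p'$ is admissible with $H(p')<0$ for small $\varepsilon$.

Now raise the coordinates continuously to $1$, one at a time, beginning with $k$ if it exists. The vector stays admissible and ends with $H=\Phi>0$. Hence $H=0$ at some point, and $G\in\mathbf G^\tau$.

Finally, every summand in (2) is positive, so (2) is equivalent to $p_{\min}<q$ when $|K|\le1$. Since $p_{\max}<1$, all Players in $K$ have $r_i=\mu$, so distinct ratios imply $|K|\le1$. If $N=|K|=2$, both (2) and $p_{\min}<q$ fail. This proves b).

#### 2) Contest transfers: a general characterization

Multiplying all valuations by a constant scales all payoffs and preserves best responses. In parts 2)–4) we therefore normalize the nominal multiplier to $\mu=1$. The symbols $r_i,t_i$ denote nominal values. Define

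$$
z_i=\frac{2u_i}{X_i}=\begin{cases}t_i & \text{if $i$ is outspent (so $r_i=t_i^2$)},\\ 2-t_i&\text{if $i$ is marginal (so $r_i=1$)},\\ 2r_i&\text{if $i$ is ignored (so $r_i\le1$)}.\end{cases}
$$

A *plan* consists of $\theta>0$, numbers $b_i$ with $\sum_iX_ib_i=\theta$, and a label for each Player. The label M is used at most once, and the labels impose the following constraints and values $\rho_i$.

| Label | Constraint | $\rho_i$ |
|---|---|---|
| O | $b_i\ge\max\{z_i,\theta\}$ | $b_i^2/\theta$ |
| M | $0\le b_i\le\min\{\theta,\,2\theta-z_i\}$ | $\theta$ |
| I | $b_i=0$ and $z_i\le2\theta$ | $z_i/2$ |

The *cost* of the plan is $C=\sum_iX_i\rho_i$. Under the labels M and I we have

$$
b_i\le2\theta-z_i,\qquad b_i\le\rho_i\le\theta,\qquad\rho_i\ge(z_i+b_i)/2 . \tag{6}
$$

**Lemma 3.** *$G\in\mathbf G^\nu$ if and only if some plan has $C<\Phi$.*

*Proof.* Given a plan, assign valuation $X_i\rho_i$ to Player $i$. By Lemma 1, the allocation $(X_ib_i/\theta)_i$ is a simple best response with multiplier $\theta$. Under the labels O, M, and I, Player $i$ receives $X_ib_i/2$, $X_i(\theta-b_i/2)$, and $X_iz_i/2$, respectively. Each is at least $u_i$. If $C<\Phi$, scaling the valuations by $\Phi/C$ gives a contest transfer with strict gains, and Lemma 2 applies.

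Conversely, Lemma 2 gives a contest transfer and a simple best response $a'$ with strict gains. Scale the new valuations down slightly, keeping these gains. Let $\theta$ be the resulting multiplier and put $b_i=\theta a_i'/X_i$. Label the outspent, marginal, and ignored Players O, M, and I. The constraints follow from Lemma 1 and the payoff inequalities. Each $X_i\rho_i$ is at most Player $i$'s scaled valuation, so $C<\Phi$. ∎

For fixed labels, the constraints are linear in $(\theta,b)$, and

$$
\theta(C-\Phi)=\sum_{i\text{ labeled O}}X_ib_i^2+\theta^2\sum_{i\text{ labeled M}}X_i+\theta\Big(\sum_{i\text{ labeled I}}u_i-\Phi\Big) \tag{7}
$$

is a convex quadratic. We may allow $\theta=0$, where (7) is nonnegative. Thus $G\in\mathbf G^\nu$ exactly when one of $(N+2)2^{N-1}$ convex quadratic programs has negative value.

We will use the following lower bound twice.

**Lemma 4.** *Suppose $t_i\ge1$ and $3/2\le\kappa\le2t_i$. Then every plan satisfies*

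$$
\rho_i\ge t_i^2+\kappa(b_i-t_i)-t_i^2(\theta-1).
$$

*Proof.* Drop the index, and recall that $z=t$. If $b\ge t$, the label is O or M, and

$$
\rho\ge b^2/\theta\ge2tb-\theta t^2=t^2+2t(b-t)-t^2(\theta-1).
$$

The claim follows from $2t\ge\kappa$.

If $b<t$, the label is M or I, so $\theta\ge\rho\ge(t+b)/2$ by (6). Using $\kappa\ge3/2$,

$$
\begin{aligned}
\rho+\kappa(t-b)-(2-\theta)t^2&\ge2t-b-\tfrac12t^2(4-t-b)\\
&=\tfrac12(t-b)(t-2)^2+b(t-1)^2\ \ge\ 0.\qquad∎
\end{aligned}
$$

#### 3) Contest transfers below the threshold

Assume $B\le B^*$, and note that $B^*<2/3$.

**Case 1: $p_{\max}\le1/2$.** Every Player is outspent, so $\Phi=\sum_iX_it_i^2$ and $\sum_iu_i=1/2$. With $t_*=\min_it_i$, condition (3) becomes $2t_*<\Phi$.

Suppose $2t_*<\Phi$. Let $J=\{i:t_i=t_*\}$ and $X_J=\sum_{i\in J}X_i<1$. Label everyone O, and set $b_i=t_*+\varepsilon$ on $J$ and $b_i=t_i$ elsewhere. Then $\theta=1+\varepsilon X_J$, and the constraints hold for small $\varepsilon>0$. Also,

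$$
\theta(C-\Phi)=\varepsilon X_J(2t_*+\varepsilon-\Phi)<0
$$

for small $\varepsilon$. Hence $G\in\mathbf G^\nu$.

Suppose $2t_*\ge\Phi$. The Cauchy–Schwarz inequality gives $1=(\sum_iX_it_i)^2\le B\Phi$, so $\Phi>3/2$. Apply Lemma 4 with $\kappa=\Phi$ and sum with weights $X_i$. Every plan has

$$
C\ge\Phi+\Phi(\theta-1)-\Phi(\theta-1)=\Phi,
$$

so $G\notin\mathbf G^\nu$.

**Case 2: $p_{\max}>1/2$.** Now (3) holds, and we must find a plan with $C<\Phi$. Let $\psi(\theta)=\sum_iX_i\max\{z_i,\theta\}$. Some Player has $t_i<1$, so $\psi(1)>\sum_iX_it_i=1$. For large $\theta$, we have $\psi(\theta)=B\theta<\theta$. Choose $\theta>1$ with $\psi(\theta)=\theta$, label everyone O, and put $b_i=\max\{z_i,\theta\}$. This is a plan.

Let $T=1+1/\sqrt2$, which satisfies

$$
T^2+\tfrac12=2T,\qquad T^2B^*=T^2-1. \tag{8}
$$

Define

$$
E(r,t,b)=\theta r-b^2-\tfrac32\theta^2t+\big(2T\theta-(T^2-1)\theta^2\big)b+T^2\theta^2(\theta-1),
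$$

and write $E_i=E(r_i,t_i,b_i)$. Since $\sum_iX_it_i=1$ and $\sum_iX_ib_i=\theta$, the identities (8) give

$$
\theta(\Phi-C)=\sum_iX_iE_i+T^2\theta^2(\theta-1)(B^*-B). \tag{9}
$$

It remains to show that $E_i\ge0$ for all $i$, with strict inequality when $t_i<1$. Expanding with (8) yields

$$
E(t^2,t,t)=(\theta-1)(t-T\theta)^2, \tag{10}
$$

$$
E(r,t,\theta)=\theta\big(r-\tfrac32\theta t+\theta^2-\tfrac12\theta\big), \tag{11}
$$

$$
E(1,0,2)=(\theta-1)\big(T^2(\theta-1)^2+2\theta+4-T^2\big)>0. \tag{12}
$$

*Outspent Players.* If $t_i\ge\theta$, then $E_i\ge0$ by (10). If $1\le t_i<\theta$, then (11) gives

$$
E_i=\theta\big((\theta-t_i)^2+\tfrac12\theta(t_i-1)\big)\ge0 .
$$

*Other Players with $z_i\le\theta$.* For $r=1$ and $t<1$, expression (11) exceeds $\theta(\theta-1)^2$. For $t=0$ and $r>0$, it is positive because $\theta>1$. So $E_i>0$.

*Other Players with $z_i>\theta$.* Here $\theta<b_i=z_i\le2$. For a marginal Player, $E_i$ is a value of the function $b\mapsto E(1,2-b,b)$ on $[\theta,2]$. For an ignored Player, it is a value of $b\mapsto E(b/2,0,b)$ on the same interval. Both functions are concave. They are positive at $b=\theta$ by the preceding paragraph and at $b=2$ by (12). So $E_i>0$.

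Equation (9) now gives $C<\Phi$. This proves c).

#### 4) Contest transfers above the threshold

The problem is in NP. The labels form a certificate, the program (7) has rational data, and rational convex quadratic programs can be solved exactly in polynomial time [8].

For hardness, we reduce from PARTITION, which is NP-complete [9]. An instance consists of positive integers $w_4,\dots,w_N$ with even sum $2w$, and asks whether some subset has sum $w$. We may assume $c\le1$.

**Construction.** At $x=3-2\sqrt2$ and $s=T$ we have

$$
x+\frac{1-x}{s}=B^*,\qquad x+(1-x)s=3-\sqrt2=\frac32+\frac x2 .
$$

Decreasing $s$ slightly and then passing to nearby rationals, we obtain $x\in(0,1)$ and $s\in(1,1.71)$ with

$$
B_0:=x+\frac{1-x}s<c,\qquad\frac32<Q_0:=x+(1-x)s<\frac32+\frac x2 .
$$

For small $L,\sigma>0$, define the Players as follows.

| Player | $t_i$ | $X_i$ | $z_i$ |
|---|---|---|---|
| $1$ | $s$ | $\big(1-x(1+\sigma)-\sigma X_3-4L\big)/s$ | $s$ |
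| $2$ | $1+\sigma$ | $x$ | $1+\sigma$ |
| $3$ | $\sigma$ | $L/(1-\sigma)$ | $2-\sigma$ |
| $j\ge4$ | $2$ | $Lw_j/w$ | $2$ |

Set $\phi_i=X_i\max\{1,t_i^2\}$. Then $\sum_iX_it_i=1$, so $(X_it_i)_i$ is a best response with multiplier $1$. It is unique because only Player 3 has ratio $1$. Condition (3) holds because $p_3>1/2$.

Define

$$
Q=\sum_iX_iz_i^2,\qquad\kappa=\frac{\Phi-2X_3}{1-2X_3}.
$$

Since $z_i=t_i$ for all $i\ne3$,

$$
\sum_iX_iz_i=1+2L,\qquad Q=\Phi+L(3-\sigma). \tag{13}
$$

The quantities $X_1,B,Q,\kappa$ do not depend on the PARTITION instance. As $(L,\sigma)\to0$, we have $B\to B_0$, $Q\to Q_0$, and $\kappa\to Q_0$. We can therefore fix rationals $L,\eta\in(0,1/4]$ and $\sigma_0\in(0,\eta/20]$, depending only on $c$, such that for all $0<\sigma\le\sigma_0$,

$$
X_1>0,\quad1+\sigma<s,\quad B<c,\quad\tfrac32\le\kappa\le2,\quad\tfrac32+\eta\le Q\le\tfrac32+\tfrac x2-\eta. \tag{14}
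$$

Take $\sigma=\min\{\sigma_0,\eta L/(2w)\}$. The game and its nominal response are rational and computable in polynomial time.

**A partition gives a transfer.** Suppose $\sum_{j\in S}w_j=w$, so the Players in $S$ have total budget $L$. Take $\theta=1$. Label $S$ with I, and label everyone else O with $b_i=z_i$. By (13), this is a plan of cost $Q-4L+L=\Phi-\sigma L<\Phi$.

**A transfer gives a partition.** Fix a plan with $C<\Phi$.

*Step 1: Player 3 has label O.* Otherwise, (6) gives

$$
\rho_3-\kappa b_3\ge\tfrac12z_3-(\kappa-\tfrac12)(2\theta-z_3),
$$

which rearranges to

$$
\rho_3\ge1+\kappa(b_3-\sigma)-(2\kappa-1)(\theta-1).
$$

Lemma 4 applies to all other Players. Summing with weights $X_i$ gives the contradiction

$$
C\ge\Phi+(\theta-1)\big[\kappa(1-2X_3)-(\Phi-2X_3)\big]=\Phi .
$$

*Step 2: Decomposing the cost.* Put

$$
\hat b_i=\max\{z_i,\theta\},\qquad f_i(\theta)=\frac{\hat b_i^2}\theta-\frac32\hat b_i,\qquad e_i=\rho_i-\frac32b_i-f_i(\theta).
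$$

With $F(\theta)=\frac32\theta+\sum_iX_if_i(\theta)$, we have $C=F(\theta)+\sum_iX_ie_i$. We claim that

$$
e_i\ge\begin{cases}\frac12|b_i-\hat b_i|&\text{under label O},\\[2pt] \min\big\{\frac12,\,1-\frac{z_i}{2\theta}\big\}\,|b_i-\hat b_i|&\text{under labels M and I}.\end{cases}\tag{15}
$$

Under label O, $e_i=(b_i-\hat b_i)\big((b_i+\hat b_i)/\theta-\frac32\big)$ with $b_i\ge\hat b_i\ge\theta$, which gives the first line.

Under labels M and I, we use (6). If $\theta\ge z_i$, then $e_i=\rho_i-\frac32b_i+\frac12\theta\ge\frac12(\theta-b_i)$. If $\theta<z_i$, then $z_i-b_i\ge2(z_i-\theta)$, so

$$
e_i\ge(z_i-b_i)-\frac{z_i(z_i-\theta)}\theta\ge\Big(1-\frac{z_i}{2\theta}\Big)(z_i-b_i).
$$

This proves (15). Since $z_i\le2\theta$ under M and I, every $e_i$ is nonnegative.

*Step 3: $\theta$ is close to $1$.* Each $f_i$ is convex on $(0,\infty)$, with derivative $-z_i^2/\theta^2\le-1$ below $z_i$ and $-1/2$ above $z_i$. So $F$ is convex, and $F(1)=\Phi-\sigma L$ by (13).

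The smallest $z_i$ is $1+\sigma$, attained only by Player 2. For $\theta<1+\sigma$ we have $F'(\theta)=\frac32-Q/\theta^2$. By (14), this is at most $-\eta$ on $(0,1]$ and at least $-1/2$ on $[1,1+\sigma)$. The right derivative of $F$ at $1+\sigma$ is

$$
\frac32+\frac x2-\frac Q{(1+\sigma)^2}\ge\eta .
$$

Hence, for all $\theta>0$,

$$
F(\theta)\ge F(1)+\eta|\theta-1|-(\tfrac12+\eta)\sigma\ge\Phi-\sigma+\eta|\theta-1| .
$$

Because $C<\Phi$, it follows that

$$
\eta|\theta-1|+\sum_iX_ie_i<\sigma. \tag{16}
$$

In particular, $\theta>0.95$.

*Step 4: Extracting the subset.* Let $S$ be the set of Players $j\ge4$ labeled M or I, and let $X_S$ be their total budget.

Players 1 and 2 have $1-z_i/(2\theta)\ge1-1.71/1.9=1/10$, and all other Players outside $S$ have label O. So (15) gives $|b_i-\hat b_i|\le10e_i$ for $i\notin S$. Since $z_i\ge1$, we also have $|\hat b_i-z_i|\le|\theta-1|$. For $j\in S$, (6) gives $0\le b_j\le2|\theta-1|$.

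Now compare $\sum_iX_ib_i=\theta$ with $\sum_{i\notin S}X_iz_i=1+2L-2X_S$. Using $B\le1$, $\eta\le1/4$, and (16), we obtain

$$
2|L-X_S|\le3|\theta-1|+10\sum_iX_ie_i<\frac{3\sigma}\eta\le\frac{3L}{2w}.
$$

Thus $|w-\sum_{j\in S}w_j|<1$. Both terms are integers, so $S$ solves the PARTITION instance.

This proves NP-completeness. Any instance without a partition yields a game with $B<c$ that satisfies (3) and lies outside $\mathbf G^\nu$, which completes d).

#### 5) Establishing the remaining statements

For a), we use Theorem 2, whose proof relies only on Appendix A. If $G$ is balanced, then $\sum_iu_i=W^*$, so no transfer benefits everyone. Otherwise, $\Delta=W^*-\sum_iu_i>0$. Apply Theorem 2 b) with $v_i=u_i+\Delta/N$ and $\varepsilon=\Delta/N$.

For e), take $B=1/4$ and split the Players into two nonempty groups. The first holds a fraction $\omega$ of the total budget and has ratios $r_i=k^2>1$. The second has ratios $r_i=1$. Put $m_1=1-\omega+\omega k$ and $m_2=1-\omega+\omega k^2$.

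If $m_1\le2$, Lemma 1 gives the unique best response $t_i=\sqrt{r_i}/(Bm_1)\ge2$. Then

$$
p_{\min}=\frac{Bm_1}{2k},\qquad p_{\max}=\frac{Bm_1}2,\qquad p_{\rm avg}=\frac{Bm_1^2}{2m_2},\qquad\Lambda=0 .
$$

By b) and c), $G\in\mathbf G^\tau$ exactly when $k>2m_1$, and $G\in\mathbf G^\nu$ exactly when $m_2>2m_1$. All four combinations occur.

| $(\omega,k)$ | $m_1$ | $m_2$ | in $\mathbf G^\tau$ | in $\mathbf G^\nu$ |
|---|---|---|---|---|
| $(1/4,\,5)$ | $2$ | $7$ | yes | yes |
| $(1/10,\,3)$ | $1.2$ | $1.8$ | yes | no |
| $(1/2,\,3)$ | $2$ | $5$ | no | yes |
| $(1/2,\,2)$ | $1.5$ | $2.5$ | no | no |

None of these games is balanced. Every comparison is strict, and the shares vary continuously near each game. The same memberships therefore hold on neighborhoods in $\mathbf G$. ∎

### C. Proof of Theorem 2

After any transfer, the Adversary can choose $a_i=\overline X_i/B$, which holds the collective payoff to $\Phi P(1/B)=W^*$. By Lemma 1, this allocation is a best response exactly when $\overline G$ is balanced. So $W(\overline G)\le W^*$, with equality exactly for balanced games. The budget transfer with $\overline X_i=B\phi_i/\Phi$ and the contest transfer with $\overline\phi_i=\Phi X_i/B$ both induce balanced games. This proves a).

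For b), first let $B\le1$. Set $\overline\phi_i=\Phi v_i/W^*$ and $\overline X_i=Bv_i/W^*$. The allocation $a_i=\overline X_i/B$ is a best response and gives Player $i$ exactly $v_i$. If $B<1$, it is unique because every ratio exceeds the multiplier. If $B=1$, it is unique because every best response has $a_i\le\overline X_i$ for all $i$.

Now let $B>1$ and put $r=\Phi/B$, so that $W^*=r(B-\frac12)$. The numbers $2v_i/r$ sum to $2B-1>1$. Filling these capacities in order, choose $a_i\in[0,2v_i/r]$ with $\sum_ia_i=1$ and with at most one $a_i$ strictly inside its interval. Define

$$
\overline X_i=\frac{v_i}r+\frac{a_i}2,\qquad\overline\phi_i=r\overline X_i .
$$

These values are positive and sum to $B$ and $\Phi$, so they define a joint transfer. We have $a_i\le\overline X_i$, with equality exactly when $a_i=2v_i/r$. By Lemma 1, $a$ is a simple best response with multiplier $r$. It gives Player $i$ the payoff $r(\overline X_i-a_i/2)=v_i$. Applying Lemma 2 to the targets $v_i-\varepsilon$ completes the proof. ∎
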